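\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathcal Q_K}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Spurious minimizers and sharp short-time barriers for a neural network loss in the parabolic inverse potential problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Zhang introduced a loss function for recovering a potential in a parabolic equation from final time data, and estimated the error of its global minimizers. We show that this guarantee does not extend to local minimizers, even with exact data, exact integration and unlimited network capacity. For every smooth bounded domain, final time $T$, penalty parameter $\lambda$ and integer $N$, we construct a high-contrast problem satisfying their assumptions whose loss has at least $2^N-1$ spurious local minimizers in function space. Each of them erases a different subset of $N$ inclusions. Next, let $T\le1/4$ and $\lambda\le1$, and let the a priori bound on the potential and the relative rate of change of the state be at most $T^{-1/2}$. In this class the loss is equivalent to a double-well energy, and the worst factor by which it must rise on the way to the solution is of exact order $1+(\lambda/T)^{3/4}$. In the same class, for small $T$, freezing two weights in the loss removes all spurious local minimizers.
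\end{abstract}

{\bf AMS subject classifications:} 35R30, 49J45, 65M32, 68T07.

\medskip
{\bf Keywords:} inverse potential problem, neural networks, spurious local minimizers, loss barriers, alternating minimization.

\section{Introduction.}
\subsection{Mathematical model.}

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain with $C^\infty$ boundary, and let $u^\dagger$ solve
\begin{equation}\label{pde}
\begin{cases}
(\partial_t-\Delta+q^\dagger(x))u^\dagger=F &\text{in }\Omega\times(0,T],\\
u^\dagger=b &\text{on }\partial\Omega\times(0,T],\\
u^\dagger(\cdot,0)=u_0 &\text{in }\Omega.
\end{cases}
\end{equation}
The potential $q^\dagger$ lies in $\A=\{q\in L^\infty(\Omega):0\le q\le M\}$ and is to be found from $\varphi=u^\dagger(\cdot,T)$. Zhang and Zhang \cite{ZZ} prove that it is unique if, for some $\nu>0$,
\begin{equation}\label{ass}
u_0,\ b\ge\nu,\qquad b_t,\ F,\ F_t\ge0,\qquad \Delta u_0-Mu_0+F(\cdot,0)\ge0.
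\end{equation}
We assume \eqref{ass} throughout. They represent a trial state $u$ and a trial potential $q$ by two networks and form the residuals
\[
R=(\partial_t-\Delta+q)u-F,\quad R_d=u(T)-\varphi,\quad R_0=u(0)-u_0,\quad g=u|_{\partial\Omega}-b.
\]
With $\|\cdot\|$ the norm of $L^2(\Omega)$, their loss for exact data is
\begin{equation}\label{loss}
\begin{aligned}
J(u,q)={}&\|qR_d\|^2+\|\Delta R_d\|^2+\lambda\|R\|^2_{H^1(0,T;L^2(\Omega))}\\
&+\|R_0\|^2+\|qR_0\|^2+\|\Delta R_0\|^2+\|g\|^2_{H^2(0,T;L^2(\partial\Omega))}.
\end{aligned}
\end{equation}
Their analysis rests on the estimate $\|q-q^\dagger\|\le CJ^{1/2}$, and their main theorem concerns a global minimizer of a sampled version of $J$. Their algorithm updates the two networks in turn by a local optimizer.

We ask how far the guarantee can be moved from global minimizers toward what a local method finds. We study $J$ on function spaces, so that an obstruction cannot be blamed on noise, sampling or a small network. We prove three things.
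\begin{itemize}
\item For every $\Omega,T,\lambda$ and $N$, there is a problem with $N$ small inclusions of high contrast for which $J$ has at least $2^N-1$ spurious local minimizers (Theorem \ref{many}).
\item Let $T\le1/4$, $\lambda\le1$, $M\le T^{-1/2}$ and $|u^\dagger_t|\le T^{-1/2}u_0$. From any admissible pair, alternating steps can reach the solution with the loss rising by at most a factor $C(1+(\lambda/T)^{3/4})$. This order is optimal, already for spatially constant inputs and the starting potential $q=0$ (Theorems \ref{lower} and \ref{upper}).
\item Under the same conditions and for $T\le T_0(\Omega)$, no spurious local minimizer remains if the weight $q$ in $\|qR_d\|$ and $\|qR_0\|$ is replaced by $M$ (Theorem \ref{fixed}).
\end{itemize}
The cause is that the unknown is also a weight in \eqref{loss}. Making $q$ small on a region weakens the penalty on the data misfit there. So the loss has two preferred states, $q\approx q^\dagger$ and $q\approx0$, and passing between them has a cost.

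\subsection{Literature.}

Uniqueness from final time data under sign conditions was studied by Isakov \cite{Isakov} and by Prilepko and Kostin \cite{PK}. Choulli and Yamamoto \cite{CY} obtain conditional stability for small $T$. Zhang, Zhang and Zhou \cite{ZZZ} give a convergent monotone iteration, so the obstructions below belong to the loss and not to the inverse problem. Error estimates for neural network inversion are proved by Mishra and Molinaro \cite{MM} for unique continuation, by Zhang, Li and Liu \cite{ZLL} for a linear source problem, and in \cite{ZZ,JJSY} for potentials. Such estimates leave open whether training reaches a small loss.

Training difficulties of physics-informed networks are examined numerically in \cite{Kri,RM,Wang}. Several rigorous negative results trace difficulties to the parametrization or the sampling. Christof and Kowalczyk \cite{CK} construct spurious minima in parameter space. Langer \cite{Langer} proves that collocation losses have infinitely many minimizers. Zuazua \cite{Zuazua} shows that the parameters may diverge along minimizing sequences.

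The closest result we know is due to Symes \cite{Symes}. Van Leeuwen and Herrmann \cite{LH} had proposed penalizing the equation, instead of enforcing it, to avoid local minima in wave inversion. Symes eliminates the state and shows that local minima survive in a one-dimensional example with a constant unknown velocity. There the cause is cycle skipping, which ordinary least squares has as well. We also eliminate the state in Section \ref{s4}. In our case the unknown is a function in any dimension, and the local minima are created by the design of the loss.

The energy in Section \ref{s4} is of the type studied by Fonseca and Mantegazza \cite{FM}, a second order version of the phase transition energy in \cite{Modica}. The slicing argument comes from that theory, and the use of interfacial cost to produce local minimizers goes back to Kohn and Sternberg \cite{KS}. We know of no earlier result on the local minimizers or barriers of \eqref{loss}.

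\subsection{Outline.}

Section \ref{s2} sets up the function spaces and the error equation. Section \ref{s3} constructs the spurious minimizers, and Section \ref{s4} gives the two barrier estimates. Section \ref{s5} treats alternating training and the loss with fixed weights.

\section{Preliminaries.}\label{s2}
\subsection{Function spaces.}

Write $V=H^2(\Omega)\cap H^1_0(\Omega)$ and $\|\cdot\|_\partial$ for the norm of $L^2(\partial\Omega)$. The harmonic extension $E:L^2(\partial\Omega)\to H^{1/2}(\Omega)$ is bounded \cite{LM}. On compact subsets of $\Omega$, each derivative of $Eg$ is bounded by $C\|g\|_\partial$.

Let $X$ consist of the functions $w=v+Eg$ with $g\in H^2(0,T;L^2(\partial\Omega))$, $v\in C([0,T];V)\cap C^1([0,T];L^2)$ and $(\partial_t-\Delta)v\in H^1(0,T;L^2)$. We call $g$ the boundary value of $w$ and set
\[
\|w\|_X^2=\|(\partial_t-\Delta)w\|^2_{H^1(0,T;L^2)}+\|\Delta w(0)\|^2+\|g\|^2_{H^2(0,T;L^2(\partial\Omega))}.
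\]
The three functions on the right can be prescribed freely and determine $w$, so $X$ is a Hilbert space. It contains $C^3(\overline\Omega\times[0,T])$ continuously. The norm bounds $v_t$ in $L^2(0,T;H^1_0)\cap H^1(0,T;H^{-1})$, so by the Aubin--Lions lemma $X$ embeds compactly in $H^1(0,T;L^2)$. We always suppose $u^\dagger\in X$.

A network need not take its values in $[0,M]$. Our lower bounds are therefore proved on the larger sets
\[
\Q=\{q\in L^\infty(\Omega):q\ge-K\},\qquad K\ge0.
\]
Local minimizers are taken in $X\times\A$ with the topology of $X\times L^2(\Omega)$. They are \emph{spurious} if their loss is positive. A sequence of pairs $(u^n,q^n)$ is \emph{alternating} if consecutive pairs differ in at most one component. The loss is convex in each of its two arguments. Hence, on the segment between two consecutive pairs, it is at most the larger of its values at the ends.

\subsection{The error equation.}

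For $(u,q)\in X\times\Q$ put $w=u-u^\dagger$ and $p=q^\dagger-q$, and let $L=-\Delta+q$ with domain $V$. Then
\[
R=(\partial_t-\Delta+q)w-pu^\dagger,\qquad R_d=w(T),\qquad R_0=w(0).
\]
The function $E_qg=Eg-(L+K)^{-1}((q+K)Eg)$ solves $(-\Delta+q+K)E_qg=0$ with boundary value $g$. The maximum principle and density give $|E_qg|\le E|g|$. The function $v=w-E_qg$ lies in $C([0,T];V)\cap C^1([0,T];L^2)$ and satisfies
\begin{equation}\label{v}
v_t+Lv=f:=pu^\dagger+R-E_q(g_t-Kg),\qquad Lv=-\Delta w+qw+KE_qg.
\end{equation}
For any solution of $v_t+Lv=f$ with $v(0)\in V$ and $f\in H^1(0,T;L^2)$ we have
\begin{equation}\label{vt}
v_t(t)=e^{-tL}\big(f(0)-Lv(0)\big)+\int_0^te^{-(t-s)L}f_t(s)\,ds.
\end{equation}

\begin{lemma}\label{basic}
(a) Bounds on $J(u,q)$ and $\|q\|_{L^\infty}$ imply a bound on $\|u\|_X$. If $u^n\to u$ weakly in $X$ and $q^n\to q$ weakly-$*$ in $L^\infty$, then $J(u,q)\le\liminf J(u^n,q^n)$.

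(b) Every $(u,q)\in X\times\A$ is the limit in $X\times L^2$ of pairs $(u^n,q^n)$ of $\tanh$ networks with one hidden layer, such that $0<q^n<M$ on $\overline\Omega$ and $J(u^n,q^n)\to J(u,q)$.
\end{lemma}

\begin{proof}
(a) By \eqref{v} and \eqref{vt}, $w$ is bounded in $C^1([0,T];L^2)$. So $(\partial_t-\Delta)w=R+pu^\dagger-qw$ is bounded in $H^1(0,T;L^2)$, and the other two parts of $\|w\|_X$ occur in $J$. For the second claim, $u^n\to u$ strongly in $H^1(0,T;L^2)$. Hence every function inside a norm in \eqref{loss} converges weakly.

(b) Finite sums of Dirichlet eigenfunctions with smooth time coefficients, plus functions $Eg$ with smooth $g$, are dense in $X$. Networks with one hidden $\tanh$ layer approximate smooth functions in $C^3$ on compact sets \cite{Hornik}. Also, $q$ is an almost everywhere limit of continuous functions $\overline\Omega\to(0,M)$, hence of such networks. The losses converge by dominated convergence.
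\end{proof}

\section{Spurious local minimizers.}\label{s3}
\subsection{The example and two lemmas.}

Fix $T,\lambda>0$, $K\ge0$ and distinct points $x_1,\dots,x_N\in\Omega$. Let $D_j$ be the ball of small radius $r$ about $x_j$, and let $\omega=|D_j|$. For $S\subset\{1,\dots,N\}$ write $D_S=\bigcup_{j\in S}D_j$, and let $D$ be the union of all the balls. We take
\begin{equation}\label{ex1}
M\ge r^{-4},\qquad q^\dagger=M\one_D,\qquad u^\dagger=\frac{h(t)}M,\qquad h(t)=\frac{1+Mt}{1+MT}.
\end{equation}
Thus $u_0=h(0)/M$, $b=h/M$ and $F=(h'+q^\dagger h)/M$. These inputs satisfy \eqref{ass}, because $h'=Mh(0)$. Note that $t/T\le h\le1=h(T)$ and $0<h'\le1/T$. We write $P=p/M$, so that $pu^\dagger=Ph$. For a function $k$ of time we put $\hat k(\mu)=\int_0^Te^{-(T-s)\mu}k(s)\,ds$.

In this section constants may depend on $\Omega,T,\lambda,K$ and the points $x_j$. The symbols $o$ and $O$ refer to $r\to0$ and are uniform in $M$, $S$, $u$ and $q$.

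The first lemma says that the error equation is almost stationary on $D$ at the final time.

\begin{lemma}\label{static}
If $(u,q)\in X\times\Q$ and $J(u,q)\le(N+1)\omega$, then
\[
\|w_t(T)\|_{L^2(D)}+\|w(T)\|_{L^2(D)}=o(\omega^{1/2}).
\]
\end{lemma}

\begin{proof}
We have $\|w(t)\|\le C(\|\Delta w(t)\|+\|g(t)\|_\partial)$. So \eqref{v} gives $\|v(t)\|+\|Lv(t)\|\le C\sqrt J$ for $t=0,T$, and $\|f-Ph\|_{H^1(0,T;L^2)}\le C\sqrt J$. Let $\tilde v$ solve $\tilde v_t+L\tilde v=f-Ph$ with $\tilde v(0)=v(0)$. By \eqref{vt}, $\|\tilde v(T)\|+\|L\tilde v(T)\|\le C\sqrt J$. Now $v(T)-\tilde v(T)=\hat h(L)P$, and
\[
\hat h(\mu)\ge\frac12\int_0^{T/2}e^{-s\mu}\,ds\ge\frac c{1+|\mu|}.
\]
The spectral theorem gives $\|P\|\le C\sqrt J$, and so $\|f\|_{H^1(0,T;L^2)}\le C\sqrt J$.

The kernel of $e^{-tL}$ lies between $0$ and $e^{Kt}$ times the Gaussian kernel. Therefore
\[
\|\one_De^{-tL}\|_{L^2\to L^2}\le C\min\{1,\omega^{1/2}t^{-d/4}\}.
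\]
The right side tends to zero at $t=T$ and in $L^2(0,T)$. Hence \eqref{vt} gives $\|v_t(T)\|_{L^2(D)}=o(1)\sqrt J$. On $D$ we also have $|E_qg_t(T)|\le E|g_t(T)|\le C\sqrt J$. This proves the bound for $w_t(T)$. Finally, $w(T)$ is bounded by $C\sqrt J$ in $H^2$ on a fixed neighbourhood of the points $x_j$. The Sobolev and H\"older inequalities give the bound for $w(T)$.
\end{proof}

The second lemma says that a function close to a concave paraboloid can nearly vanish only on a small set, unless it is negative on a much larger one.

\begin{lemma}\label{flat}
Let $B$ be the unit ball, $c_0>0$ and $0<\tau\le1$. There are $m>2$ and $\epsilon_0,C>0$ with the following property. If $Y\in H^2(B)$, $\|\nabla^2Y+c_0I\|_{L^2(B)}\le\epsilon\le\epsilon_0$ and $0<s\le\epsilon_0$, then
\[
|\{|Y|\le s\}|\le\tau|\{Y<-s\}|+C(\epsilon^m+s).
\]
\end{lemma}

\begin{proof}
By Poincar\'e's inequality, $Y=Q+\psi$, where $Q$ is a quadratic polynomial with Hessian $-c_0I$ and $\|\psi\|_{H^2(B)}\le C\epsilon$. Choose $m>2$ with $H^2(B)\subset W^{1,m}(B)$. Let $\delta>0$ be small and $\epsilon_0\le\delta/2$.

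Suppose first that $|Q(\xi_0)|\le\delta$ and $|\nabla Q(\xi_0)|\le\delta$ at some $\xi_0\in\overline B$. Then $Q(\xi)\le3\delta-c_0|\xi-\xi_0|^2/2$ on $B$. So $Y<-s$ wherever $|\xi-\xi_0|^2>10\delta/c_0$ and $|\psi|\le\delta$. The rest of $B$ has measure at most $C\delta^{d/2}+C\epsilon_0^2/\delta^2$. We fix $\delta$, and then $\epsilon_0$, so that this is at most $\tau|B|/2$. The claim follows in this case.

Otherwise, $|\nabla Q|>\delta$ wherever $|Q|\le\delta$. Put $A=\sup_B|\nabla Q|$. The set $\{|\psi|+|\nabla\psi|>\delta/2\}$ has measure at most $C\epsilon^m$. At every other point of $\{|Y|\le s\}$ we have $|Q|\le\delta$, and thus
\[
|\nabla Y|\ge\tfrac12|\nabla Q|\ge\tfrac12\max\{\delta,A-2c_0\}\ge c(1+A).
\]
Let $Y_s$ be $Y$ truncated at $\pm s$. Green's formula gives
\[
\int_{\{|Y|\le s\}}|\nabla Y|^2=\int_B\nabla Y_s\cdot\nabla Y\le s\big(\|\Delta Y\|_{L^1(B)}+\|\nabla Y\|_{L^1(\partial B)}\big)\le Cs(1+A).
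\]
So those other points form a set of measure at most $Cs$.
\end{proof}

\subsection{Multiplicity theorem.}

Set $\kappa=\lambda\tanh T$ and $\gamma=(2+\kappa^{-1})^{-1}<1/2$. For $0<\eta<\gamma/2$ define
\[
U_S=\{u\in X:\|\Delta u(T)+\gamma\one_{D_S}\|<\eta\,\omega^{1/2}\},\qquad H_S=\gamma|D_S|+\tfrac14\eta^2\omega.
\]
The sets $U_S$ are open, convex and pairwise disjoint.

\begin{theorem}\label{many}
For every $\varepsilon>0$ there are $\eta,r_0>0$ such that, for the problem \eqref{ex1} with $r\le r_0$ and for every $S\subset\{1,\dots,N\}$, the following hold.
\begin{itemize}
\item[(i)] $J>H_S$ on $\partial U_S\times\Q$.
\item[(ii)] If $(u,q)\in U_S\times\Q$ and $J(u,q)\le H_S$, then
\begin{equation}\label{erase}
\|q-M\one_{D\setminus D_S}\|_{L^2(D)}\le\varepsilon M\omega^{1/2}.
\end{equation}
\item[(iii)] $J$ attains its infimum over $U_S\times\A$, and this infimum is less than $H_S$.
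\end{itemize}
In particular, $J$ has at least $2^N-1$ spurious local minimizers.
\end{theorem}

The norm of one inclusion is $M\omega^{1/2}$. So \eqref{erase} says that $q$ misses the inclusions in $S$ and recovers the others.

\begin{proof}
\emph{Step 1: a lower bound.} Let $u\in\overline{U_S}$, $q\in\Q$ and $J(u,q)\le H_S$. Put
\[
y=w(T),\qquad \alpha=qy,\qquad \sigma=-\Delta y=-\Delta u(T),\qquad \rho=w_t(T)-R(T).
\]
On $D$ we have $\alpha+\sigma+\rho=P=1-q/M$. Every $k\in H^1(0,T)$ satisfies $\|k\|^2_{H^1}\ge k(T)^2\tanh T$, with equality for $k=\cosh t$. Applying this to $R$ and using Lemma \ref{static}, we get
\begin{equation}\label{W}
J\ge\int_DW+\int_{\Omega\setminus D}\sigma^2-o(\omega),\qquad W:=\alpha^2+\sigma^2+\kappa\rho^2.
\end{equation}
On $D$, the Cauchy--Schwarz inequality gives $W\ge\gamma P^2$, and expanding the squares gives
\begin{equation}\label{square}
W=\gamma+(\alpha-\gamma)^2+(\sigma-\gamma)^2+\kappa(\rho-\gamma/\kappa)^2-2\gamma q/M.
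\end{equation}

Let $Z=\{x\in D_S:|y|\le r^3\}$ and $Z^-=\{x\in D_S:y<-r^3\}$. We use three pointwise bounds.
\begin{itemize}
\item On $D_S\setminus Z$ we have $|q|/M\le r|\alpha|$. So the last term of \eqref{square} contributes $o(\omega)$ there.
\item On $Z^-$ we have $\alpha\le K|y|$, so $(\alpha-\gamma)^2\ge\gamma^2-2\gamma K|y|$. By Lemma \ref{static}, $\int_D|y|=o(\omega)$.
\item On $Z$ we have $W\ge\sigma^2\ge\gamma+\frac12(\sigma-\gamma)^2-1$.
\end{itemize}
Inserting them in \eqref{W} yields
\begin{equation}\label{step1}
J\ge\gamma|D_S|+\tfrac12\|\Delta y+\gamma\one_{D_S}\|^2+\gamma^2|Z^-|-|Z|-o(\omega).
\end{equation}

\emph{Step 2: the size of $Z$.} Let $\Phi_j\in V$ solve $-\Delta\Phi_j=\one_{D_j}$. The Newtonian potential of a ball has Hessian $-I/d$ inside the ball, and the regular part of the Green function is smooth. Hence $\nabla^2\Phi_j=-I/d+O(\omega)$ on $D_j$, and $\Phi_j=O(\omega)$ in $C^2$ on compact subsets of $\Omega\setminus\{x_j\}$. Write
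\[
y=\gamma\sum_{j\in S}\Phi_j+y_0+Eg(T).
\]
Then $y_0\in V$ and $\|\Delta y_0\|\le\eta\,\omega^{1/2}$, while $|\nabla^2Eg(T)|\le C\omega^{1/2}$ on $D$. For $j\in S$, the function $Y(\xi)=r^{-2}y(x_j+r\xi)$ therefore satisfies
\[
\|\nabla^2Y+(\gamma/d)I\|_{L^2(B)}\le C\eta+o(1).
\]
For small $\eta$ and $r$, Lemma \ref{flat} with $\tau=\gamma^2/2$ and $s=r$ gives
\begin{equation}\label{Z}
|Z|\le\tfrac12\gamma^2|Z^-|+C\eta^m\omega+o(\omega).
\end{equation}
Since $m>2$, we can take $\eta$ small, and then $r_0$ small, so that \eqref{step1} becomes
\begin{equation}\label{step2}
J\ge\gamma|D_S|+\tfrac12\|\Delta y+\gamma\one_{D_S}\|^2+\tfrac12\gamma^2|Z^-|-\tfrac18\eta^2\omega.
\end{equation}
For $u\in\partial U_S$ this contradicts $J\le H_S$. This proves (i).

\emph{Step 3: the potential.} By \eqref{step2} and \eqref{Z}, $|Z^-|+|Z|\le C\eta^2\omega$. By \eqref{square},
\[
\int_{D_S\setminus Z}W\ge\gamma(|D_S|-|Z|)-o(\omega).
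\]
Subtracting this from \eqref{W} and using $W\ge\gamma P^2$, we obtain $\int_{(D\setminus D_S)\cup Z}P^2\le C\eta^2\omega$. The function $|q/M-\one_{D\setminus D_S}|$ equals $|P|$ on $D\setminus D_S$. It is at most $1+|P|$ on $Z$, and at most $r|\alpha|$ on $D_S\setminus Z$. So its norm in $L^2(D)$ is at most $C\eta\,\omega^{1/2}$ for small $r$. Choosing $\eta\le\varepsilon/C$ proves (ii).

\emph{Step 4: a pair below the level $H_S$.} Take cutoffs $\chi_j\in C_c^\infty(\Omega)$, independent of $r$, with disjoint supports and with $\chi_j=1$ near $x_j$. Define
\[
y=\gamma\sum_{j\in S}\chi_j\Phi_j,\qquad q=\gamma/y\ \text{ on }D_S,\qquad q=q^\dagger\ \text{ elsewhere}.
\]
Comparison on the ball of radius $2r$ about $x_j$ shows that $\Phi_j\ge cr^2$ on $D_j$. So $0<q\le Cr^{-2}$ on $D_S$, and $q\in\A$ for small $r$. With errors measured in $L^2(\Omega)$,
\[
qy=\gamma\one_{D_S},\qquad -\Delta y=\gamma\one_{D_S}+O(\omega),\qquad P=\one_{D_S}+o(\omega^{1/2}).
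\]

Let $k(t)=\cosh t/\cosh T$. The spectrum of $L$ lies in $[\mu_1,\infty)$, where $\mu_1>0$ is the first Dirichlet eigenvalue of $-\Delta$. On this interval $\mu\hat k(\mu)\ge c$, and integration by parts gives
\[
|\mu\hat k(\mu)-1|+|\mu\hat h(\mu)-1|\le C/\mu.
\]
Hence $\rho=(L\hat k(L))^{-1}\big(Ly-L\hat h(L)P\big)$ satisfies
\[
\|\rho-(2\gamma-1)\one_{D_S}\|\le C\|L^{-1}\one_{D_S}\|+o(\omega^{1/2})=o(\omega^{1/2}).
\]
Here we used $0\le L^{-1}\one_{D_S}\le\sum_j\Phi_j$ and $\|\Phi_j\|=o(\omega^{1/2})$. The latter holds because $\omega^{-1/2}\one_{D_j}$ tends weakly to zero and the inverse Dirichlet Laplacian is compact.

Let $w$ solve $w_t+Lw=Ph+k\rho$ with $w(0)=0$, and put $u=u^\dagger+w$. Then $w(T)=\hat h(L)P+\hat k(L)\rho=y$, $R=k\rho$, $R_0=0$ and $g=0$. Thus $u\in U_S$ for small $r$, and
\[
J(u,q)=\big(2\gamma^2+\kappa(1-2\gamma)^2\big)|D_S|+o(\omega)=\gamma|D_S|+o(\omega)<H_S.
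\]

The set $\overline{U_S}$ is weakly closed, so by Lemma \ref{basic}(a) $J$ has a minimizer on $\overline{U_S}\times\A$. By (i) it lies in $U_S\times\A$, which proves (iii). If $S\ne\emptyset$, then $\Delta R_d\ne0$ on $U_S$, so the minimizer is spurious.
\end{proof}

\section{Barrier estimates.}\label{s4}

We now determine how high a barrier can be, compared with the loss behind it. We call \eqref{pde} a \emph{short-time problem} if
\begin{equation}\label{short}
0<T\le\tfrac14,\qquad 0<\lambda\le1,\qquad M\le T^{-1/2},\qquad |u^\dagger_t|\le T^{-1/2}u_0.
\end{equation}
Any fixed problem with bounded $u^\dagger_t$ and $\lambda\le1$ is of this kind once $T$ is small. Put $\beta=(\lambda/T)^{1/2}$. From now on, constants depend only on $\Omega$ unless we say otherwise.

\subsection{The loss as a double-well energy.}

Define
\[
\mathcal E(z,q)=\|\Delta z\|^2+\|qz\|^2+\beta^2\|(q^\dagger-q)u_0-z\|^2.
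\]
When $u_0=1$, minimizing the integrand over $q(x)\in\mathbb R$ leaves
\[
|\Delta z|^2+\frac{\beta^2}{\beta^2+z^2}\,z^2(q^\dagger-z)^2.
\]
The well $z=0$ corresponds to $q=q^\dagger$, and the well $z=q^\dagger$ to $q=0$. The next lemma shows that $\inf_uJ(u,q)$ and $T^2\inf_{z\in V}\mathcal E(z,q)$ are comparable, uniformly in $q\in\A$.

\begin{lemma}\label{equiv}
Assume \eqref{short}.

(a) For $(u,q)\in X\times\Q$, the function $z=(w(T)-w(0))/T$ satisfies
\[
\|z\|+\|\Delta z\|+\|qz\|+\frac\beta{1+K}\|pu_0-z\|\le\frac CT\sqrt{J(u,q)}.
\]

(b) Let $q\in\A$. For every $u\in X$ there is $z_0\in V$ with $T^2\mathcal E(z_0,q)\le CJ(u,q)$. For every $z\in V$ there is $u\in X$ with $J(u,q)\le CT^2\mathcal E(z,q)$.
\end{lemma}

\begin{proof}
Let $\phi_t(\mu)=\int_0^te^{-s\mu}\,ds$. Integrating \eqref{vt} gives
\[
v(T)-v(0)=\phi_T(L)\big(f(0)-Lv(0)\big)+\int_0^T\phi_{T-s}(L)f_t(s)\,ds.
\]
For all real $\mu$ we have $0\le\phi_{T-s}\le\phi_T$ and $|1/\phi_T(\mu)-1/T|\le|\mu|$. Applying $\phi_T(L)^{-1}$, we see that every solution as in \eqref{vt} satisfies
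\begin{equation}\label{key}
\Big\|\frac{v(T)-v(0)}T-f(0)\Big\|\le\|Lv(T)\|+2\|Lv(0)\|+\int_0^T\|f_t\|\,dt.
\end{equation}
Moreover, $\phi_T(L)$ maps $L^2$ onto $V$. So any final value in $V$ can be reached by adding a time-independent function to $f$.

(a) Take $v$ and $f$ from \eqref{v}. For $T\le1$, a Hilbert space valued function $k$ satisfies $\sup\|k\|+\int_0^T\|k_t\|\le CT^{-1/2}\|k\|_{H^1(0,T)}$. Put $\Gamma=(1+K)(J/(\lambda T))^{1/2}$. Then $\|Lv(0)\|+\|Lv(T)\|\le C\Gamma$, and \eqref{short} gives
\begin{equation}\label{f}
\|f(0)-pu_0\|+\int_0^T\|f_t\|\,dt\le C\Gamma+\sqrt T\,\|pu_0\|.
\end{equation}
The boundary value $\bar g=(g(T)-g(0))/T$ of $z$ satisfies $\|\bar g\|_\partial\le(J/T)^{1/2}$. The bounds on $\Delta z$ and $qz$ follow from \eqref{loss}, and $\|z\|\le C(\|\Delta z\|+\|\bar g\|_\partial)\le C\sqrt J/T$. By \eqref{key},
\[
\|z-pu_0\|\le C\Gamma+\sqrt T\,\|pu_0\|\le C\Gamma+\tfrac12\|z-pu_0\|+\sqrt T\,\|z\|.
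\]
Hence $\|z-pu_0\|\le C\Gamma$. This proves (a), since $\beta(\lambda T)^{-1/2}=1/T$.

(b) Use (a) with $K=0$ and put $z_0=z-E\bar g\in V$. Since $M,\beta\le T^{-1/2}$, we have $(M+\beta)\|E\bar g\|\le C\sqrt J/T$. This gives the first claim.

For the second, choose $\rho\in L^2$ so that the solution of $w_t+Lw=pu^\dagger+\rho$ with $w(0)=0$ has $w(T)=Tz$. By \eqref{key},
\[
\|\rho\|\le\|z-pu_0\|+T\|Lz\|+\sqrt T\,\|pu_0\|\le2\|z-pu_0\|+T\|Lz\|+\sqrt T\,\|z\|.
\]
For $u=u^\dagger+w$ we have $J=T^2(\|qz\|^2+\|\Delta z\|^2+\beta^2\|\rho\|^2)$. This is at most $CT^2\mathcal E(z,q)$, because $\beta^2T\le1$ and $\|z\|\le C\|\Delta z\|$.
\end{proof}

\subsection{Lower and upper bounds.}

Let $a\in C_c^\infty(\Omega)$ satisfy $0\le a\le1$, with $\{a>0\}$ nonempty and connected. Consider
\begin{equation}\label{ex2}
u_0=1,\qquad b=1+Mt,\qquad F=M,\qquad q^\dagger=Ma.
\end{equation}
These inputs satisfy \eqref{ass}, and the maximum principle gives $0\le u^\dagger_t\le M$. So the last condition in \eqref{short} follows from the third. Write $\err(q)=\|q-q^\dagger\|/\|q^\dagger\|$.

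\begin{theorem}\label{lower}
Let $0<\vartheta<1/2$. There are $c_1,C_1,\Lambda_1>0$, depending only on $\Omega,a,\vartheta$, with the following property. Suppose that the problem \eqref{ex2} satisfies \eqref{short} and that $\Lambda:=\min\{M,\beta/(1+K)\}\ge1$. Then
\begin{equation}\label{low}
J(1+Mt,0)\le C_1T^2M^2,
\end{equation}
whereas every $(u,q)\in X\times\Q$ with $\vartheta\le\err(q)\le1-\vartheta$ satisfies
\begin{equation}\label{high}
J(u,q)\ge c_1T^2M^2\Lambda^{3/2}.
\end{equation}
If $\Lambda\ge\Lambda_1$, then $c_1\Lambda^{3/2}>C_1$ and $J$ has a spurious local minimizer with $\err(q)>1-\vartheta$.
\end{theorem}

\begin{proof}
In this proof constants may also depend on $a$ and $\vartheta$.

\emph{Step 1: proof of \eqref{low}.} At $(1+Mt,0)$ the only nonzero term of the loss is $\|\Delta w(T)\|^2$. Here $w_t-\Delta w=Ma(1+Mt-w)$, with zero initial and boundary values. The right side takes values in $V$, so
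\[
\|\Delta w(t)\|\le CM\int_0^t(1+\|\Delta w(s)\|)\,ds.
\]
Since $MT\le1$, Gronwall's inequality gives $\|\Delta w(T)\|\le CMT$.

\emph{Step 2: separation into two phases.} Suppose that $\vartheta\le\err(q)\le1-\vartheta$ and $J\le\epsilon T^2M^2\Lambda^{3/2}$ with $\epsilon\le1$. Put $\zeta=z/M$, $Q=q/M$ and $\varrho=a-Q-\zeta$. Lemma \ref{equiv}(a) gives
\begin{equation}\label{energy}
\|\zeta\|^2+\|\Delta\zeta\|^2+\Lambda^2\big(\|Q\zeta\|^2+\|\varrho\|^2\big)\le C\epsilon\Lambda^{3/2}.
\end{equation}
In particular $\|Q\zeta\|+\|\varrho\|\le C\sqrt\epsilon$ and $\|\zeta\|\le\|a-Q\|+\|\varrho\|\le C$. The identity
\begin{equation}\label{prod}
\zeta(a-\zeta)=Q\zeta+\zeta\varrho
\end{equation}
then gives $\int_\Omega|\zeta(a-\zeta)|\le C\sqrt\epsilon$. Let $G=\{\zeta>a/2\}$. Since $|\zeta-a\one_G|=\min\{|\zeta|,|a-\zeta|\}$, we get $\|\zeta-a\one_G\|\le C\epsilon^{1/4}$. Consequently
\begin{equation}\label{middle}
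\vartheta\|a\|-C\epsilon^{1/4}\le\|a\one_G\|\le(1-\vartheta)\|a\|+C\epsilon^{1/4}.
\end{equation}

\emph{Step 3: the cost of an interface.} Choose finitely many open cubes with sides parallel to the axes and closures in $\{a>0\}$, whose union $O$ is connected and satisfies $\|a\|_{L^2(\Omega\setminus O)}\le\vartheta\|a\|/2$. Let $\Pi$ be one of them, and put $Y=\zeta/a$ on $\Pi$. There $\max\{|\zeta|,|a-\zeta|\}\ge c(1+|\zeta|)$, so \eqref{prod} gives $\dist(Y,\{0,1\})\le C(|Q\zeta|+|\varrho|)$. By \eqref{energy} and interior elliptic regularity,
\begin{equation}\label{cube}
\int_\Pi|\nabla^2Y|^2+\Lambda^2\dist(Y,\{0,1\})^2\le C\epsilon\Lambda^{3/2}.
\end{equation}

Every $\psi\in H^2(0,1)$ that takes the value $1/2$ satisfies
\[
\int_0^1|\psi''|^2+\dist(\psi,\{0,1\})^2\ge c>0.
\]
Indeed, a sequence along which this integral tends to zero is bounded in $H^2$. A subsequence would converge uniformly to a continuous function that has values in $\{0,1\}$ and takes the value $1/2$.

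Now consider the segments that cross $\Pi$ parallel to one axis. On almost every one, $Y$ is an $H^2$ function. If $\one_G$ is not constant on such a segment, then $Y$ takes the value $1/2$ on it. Rescaling the last inequality to a subinterval of length $c\Lambda^{-1/2}$ shows that the integrand of \eqref{cube} has integral at least $c\Lambda^{3/2}$ over the segment. By Fubini's theorem, such segments make up a fraction at most $C\epsilon$ of all segments.

Changing one coordinate at a time, we deduce that
\[
2\,|\Pi\cap G|\,|\Pi\setminus G|=\int_\Pi\int_\Pi|\one_G(x)-\one_G(x')|\,dx\,dx'\le C\epsilon.
\]
So either $|\Pi\cap G|\le C\epsilon$ or $|\Pi\setminus G|\le C\epsilon$. For small $\epsilon$, two overlapping cubes must satisfy the same alternative. As $O$ is connected, all the cubes do. Therefore
\[
\|a\one_G\|\le\tfrac\vartheta2\|a\|+C\sqrt\epsilon\qquad\text{or}\qquad\|a\one_G\|\ge(1-\tfrac\vartheta2)\|a\|-C\sqrt\epsilon.
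\]
For small $\epsilon$ this contradicts \eqref{middle}, and \eqref{high} follows.

\emph{Step 4: the local minimizer.} Take $\Lambda_1$ with $c_1\Lambda_1^{3/2}>C_1$. We minimize $J$ over the relatively open set $\{\err(q)>1-\vartheta\}$ in $X\times\A$. By \eqref{low} there is a minimizing sequence with $J\le C_1T^2M^2$. By Lemma \ref{basic}(a), a subsequence has a weak limit $(u,q)$ whose loss is at most the infimum. The associated functions $z$ converge in $L^2$.

By Lemma \ref{equiv}(a), $\|p-z\|\le CM/\beta$ along the sequence and at the limit. Hence $\err(q)\ge1-\vartheta-C/\beta$, which exceeds $\vartheta$ if $\Lambda_1$ is large. Now \eqref{high} forces $\err(q)>1-\vartheta$, so $(u,q)$ is a local minimizer. Its loss is positive by Lemma \ref{equiv}(a).
\end{proof}

The next theorem shows that no short-time problem has a barrier of higher order.

\begin{theorem}\label{upper}
For every short-time problem and every $(u,q)\in X\times\A$, there is a finite alternating sequence in $X\times\A$ from $(u,q)$ to $(u^\dagger,q^\dagger)$ with
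\[
\max_nJ(u^n,q^n)\le C\big(1+(\lambda/T)^{3/4}\big)J(u,q).
\]
Conversely, for all $T\le1/4$ and $\lambda\le1$ there are a short-time problem and a pair $(u,q)$ with positive loss for which every such sequence has
\[
\max_nJ(u^n,q^n)\ge c\big(1+(\lambda/T)^{3/4}\big)J(u,q).
\]
The constants $c,C>0$ depend only on $\Omega$.
\end{theorem}

\begin{proof}
We sweep a flat interface of width $\ell=\min\{1,\beta^{-1/2}\}$ across $\Omega$. Let $s$ denote the first coordinate of $x$. For $j\in\mathbb Z$ and $\theta\in[0,1]$, let $\sigma$ equal $0$ for $s<j\ell$, $\theta$ for $j\ell\le s<(j+1)\ell$, and $1$ for $s\ge(j+1)\ell$. Put $\tilde q=q^\dagger-\sigma p\in\A$. Letting $\theta$ fall from $1$ to $0$ for finitely many successive $j$ gives a path from $q$ to $q^\dagger$ that is continuous in $L^\infty$.

Take $z_0$ from Lemma \ref{equiv}(b). Let $\chi(s)$ rise smoothly from $0$ to $1$ on $[(j+1)\ell,(j+2)\ell]$, with $|\chi'|\le C\ell^{-1}$ and $|\chi''|\le C\ell^{-2}$. On the slab $\Sigma=\Omega\cap\{j\ell\le s\le(j+2)\ell\}$, extension to $\mathbb R^d$ and the trace theorem on hyperplanes give
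\[
\int_\Sigma z_0^2+|\nabla z_0|^2\le C\ell\|\Delta z_0\|^2.
\]
Also $\tilde q\chi z_0=q\chi z_0$ and $|\sigma pu_0-\chi z_0|\le|pu_0-z_0|+\one_\Sigma|z_0|$. It follows that
\[
\mathcal E(\chi z_0,\tilde q)\le C(\ell^{-3}+\beta^2\ell)\,\mathcal E(z_0,q)\le C(1+\beta^{3/2})\,\mathcal E(z_0,q).
\]
By Lemma \ref{equiv}(b), each $\tilde q$ on the path has a state $\tilde u$ with $J(\tilde u,\tilde q)\le H:=C(1+\beta^{3/2})J(u,q)$. At the two ends we use $u$ and $u^\dagger$.

If $H=0$, then $(u,q)=(u^\dagger,q^\dagger)$ by Lemma \ref{equiv}(a). Let $H>0$. By Lemma \ref{basic}(a) the states $\tilde u$ are bounded in $X$, so the maps $J(\tilde u,\cdot)^{1/2}$ are uniformly Lipschitz on $L^\infty$. We move along the path in small steps and replace the state by the corresponding $\tilde u$ after each step. If the steps are small enough, the loss stays below $2H$.

For the converse, fix one profile $a$, and take \eqref{ex2} with $M=\beta$ and $(u,q)=(1+Mt,0)$. If $\beta<1$, the first term of the sequence gives the bound. If $\beta\ge1$, some segment of the sequence contains a pair with $\err=1/2$. We then apply convexity and Theorem \ref{lower} with $K=0$ and $\vartheta=1/4$.
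\end{proof}

\section{Consequences for reconstruction.}\label{s5}
\subsection{Alternating training.}

Record the two networks in \cite[Algorithm 1]{ZZ} after each update of either one. The result is an alternating sequence, whatever the architecture, learning rates and sample points.

\begin{corollary}\label{train}
Let $(u^n,q^n)_{n\ge1}$ be an alternating sequence in $X\times\Q$.

(a) In the setting of Theorem \ref{many}, if $u^1\in U_S$ and $J(u^n,q^n)<H_S$ for all $n$, then every $q^n$ satisfies \eqref{erase}.

(b) In the setting of Theorem \ref{lower} with $\Lambda\ge\Lambda_1$, if $\err(q^1)>1-\vartheta$ and $J(u^n,q^n)<c_1T^2M^2\Lambda^{3/2}$ for all $n$, then $\err(q^n)>1-\vartheta$ for all $n$.

For all sufficiently wide $\tanh$ networks with one hidden layer, the conditions on $(u^1,q^1)$ hold on a nonempty open set of parameters.
\end{corollary}

\begin{proof}
By convexity, the bound on the loss holds on the segments between consecutive pairs. So these segments cannot meet $\partial U_S\times\Q$ in (a), or $\{\err=1-\vartheta\}$ in (b). In (a) we conclude by Theorem \ref{many}(ii). For the last claim, apply Lemma \ref{basic}(b) to the minimizer in Theorem \ref{many}(iii), or to $(1+Mt,0)$. All the resulting inequalities are strict, so they persist for nearby parameters.
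\end{proof}

For example, consider \eqref{ex2} with $\vartheta=0.01$ and $\Lambda\ge\Lambda_1$. Start from $q=0$ and minimize exactly over $u\in X$ and $q\in\A$ in turn, beginning with $u$. By \eqref{low} the loss is at most $C_1T^2M^2$ from the first step on. So the relative error stays above $99\%$ at every step.

\subsection{A loss with fixed weights.}

Let $\tilde J$ be the loss \eqref{loss} with $\|qR_d\|^2+\|qR_0\|^2$ replaced by $M^2(\|R_d\|^2+\|R_0\|^2)$. Since $J\le\tilde J$ on $X\times\A$, the estimate $\|q-q^\dagger\|\le CJ^{1/2}$ carries over to $\tilde J$.

\begin{theorem}\label{fixed}
There is $T_0=T_0(\Omega)>0$ such that, for every short-time problem with $T\le T_0$, the only local minimizer of $\tilde J$ on $X\times\A$ is $(u^\dagger,q^\dagger)$.
\end{theorem}

\begin{proof}
Let $(u,q)\ne(u^\dagger,q^\dagger)$, so that $\tilde J>0$. As in the proof of Lemma \ref{equiv}, choose $\rho\in L^2$ so that the solution of $\xi_t+L\xi=\rho-pw$ with $\xi(0)=0$ has $\xi(T)=0$. Consider the admissible pairs
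\[
\big(u+s(\xi-w),\ q+sp\big),\qquad 0\le s\le1.
\]
At $s=0$, the derivatives of $R_d,R_0,g,R$ are $-R_d,-R_0,-g,-R+\rho$. Therefore
\begin{equation}\label{deriv}
\frac{d\tilde J}{ds}\Big|_{s=0}\le-2\tilde J+2(\lambda T\tilde J)^{1/2}\|\rho\|.
\end{equation}
By \eqref{key}, $\|\rho\|\le M\|w(0)\|+MT\sup_t\|w_t\|$. By \eqref{vt}, \eqref{f} and Lemma \ref{equiv}(a) with $K=0$,
\[
\sup_t\|w_t\|\le2\|z\|+C\big(\tilde J/(\lambda T)\big)^{1/2}.
\]
The fixed weights give $M\|w(0)\|\le\tilde J^{1/2}$ and $MT\|z\|\le2\tilde J^{1/2}$. Hence
\[
(\lambda T)^{1/2}\|\rho\|\le C\big((\lambda T)^{1/2}+MT\big)\tilde J^{1/2}\le C(T\tilde J)^{1/2}.
\]
For small $T$ the right side of \eqref{deriv} is at most $-\tilde J$. So $(u,q)$ is not a local minimizer.
\end{proof}

In particular, for \eqref{ex2} with large $M$ and small $T$, the loss $J$ has a spurious local minimizer and $\tilde J$ has none.

\section{Concluding remarks.}

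Under \eqref{ass} the inverse problem has a unique solution, and the loss of \cite{ZZ} controls the error. Even so, for every domain, final time and penalty parameter, that loss can have arbitrarily many spurious local minimizers. For short-time problems, the worst ratio of barrier to starting loss is of order $1+(\lambda/T)^{3/4}$.

These results have limits. They concern the integral loss, and they do not exclude an optimizer that lets this loss rise above the barrier. Our examples need large potentials, so they do not conflict with the successful experiments in \cite{ZZ}, where $T=1$ and the potentials are smaller than $5$. The sequence in Theorem \ref{upper} uses $q^\dagger$ and is not a reconstruction method. We do not know whether Theorem \ref{fixed} holds for all final times.

\end{document}
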